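# The Storage Cost of Private Counterfactual Retrieval With Immutable Features and User Actionability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In immutable private counterfactual retrieval (I-PCR), a user privately finds the index of the closest accepted sample that agrees with their own on a hidden set of features. The known schemes store three or four copies of the database. We ask how little storage suffices with $N$ non-colluding servers, zero error and perfect user privacy. We fix the number of samples, let the number of features $d$ grow, require a download of $o(d)$ bits, and then let the range of the features grow. In this limit, the optimal storage overhead of I-PCR is $N/(N-1)$. The answer changes if the user may also assign private weights to the mutable features, even if every weight is 1 or 2. As the number of samples also grows, the optimal overhead then tends to exactly $2$ for three servers, instead of $3/2$, and is $1+3/N+O(1/N^2)$ for many servers. The converses hold for arbitrary nonlinear storage codes and decoders, any number of phases, and unlimited upload.

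## I. Introduction

A counterfactual explanation tells an applicant who was rejected by a classifier which change would lead to acceptance [1]. One way to produce it is to return the nearest sample in a database of accepted applicants. To be useful, that sample must agree with the applicant on features that cannot be changed. It should also reflect which of the other features the applicant is reluctant to change. All of this information is sensitive.

Nomeir et al. [2] formulated private counterfactual retrieval using the tools of private information retrieval (PIR) [5]. Meel, Dissanayake, Nomeir, Dutta and Ulukus [3] added a private immutable set (I-PCR) and private actionability weights (called I-PCR+ in [4]). Their schemes download only a few field symbols per sample, but replicate the database on three or four servers. Their single-phase scheme treats an immutable feature as one with a very large weight. It therefore supports actionability with no additional servers or symbols.

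In PIR, replication can be avoided. Fazeli, Vardy and Yaakobi [6] achieve storage overhead $N/(N-1)$ with one parity server, and the trade-off between storage and download is studied in [7], [8]. These codes serve linear queries, whereas the tests in [3] are quadratic in the data. The Lagrange-coded scheme of [9] serves quadratic queries with overhead at least $2$. The recent two-server PIR of [10], applied to the table of all counterfactuals, makes the communication quasi-polynomial in the length of the user's input, but both servers still hold the database.

In this paper, we show that immutability and actionability have different storage costs. For long samples with a large feature range, immutability can be supported at the overhead $N/(N-1)$ of PIR. Actionability cannot, for any $N\ge3$, once there are enough samples. With three servers no code asymptotically beats two plain copies, and with many servers the necessary redundancy triples.

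Our schemes combine the parity code of [6], the random multipliers of [3], and the digit embedding from Behrend's construction [11]. The main work is the converse with actionability. We first show that every storage code which permits a small download is additive on a large set of databases. This step borrows from the discrepancy method [12] and from the expander decompositions used for unique games [13]. We then prove an entropy inequality for additive codes, using the divisor argument behind Bourgain's $L^6$ estimate for the parabola [14].

## II. System Model

The database $\mathcal D=(y_1,\dots,y_M)$ consists of samples in $[0:R]^d$. The user's input is a sample $x\in[0:R]^d$, an immutable set $\mathcal I\subseteq[d]$, and a weight vector $w$. In I-PCR all weights are $1$. In I-PCR+, $w\in[L_1]^d$ for a fixed $L_1\ge2$. Let

$$\Theta=\{i:y_{i,\mathcal I}=x_{\mathcal I}\},\qquad \delta_i=\sum_{k=1}^d w_k(y_{i,k}-x_k)^2 .$$

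Server $n\in[N]$ stores $S_n\in\mathcal S_n$, an arbitrary function of $\mathcal D$. The user has private randomness $Z$, and the servers share randomness $Z'$. These have finite ranges and are independent of each other, the input and the database.

A scheme has finitely many phases. In each phase, the user sends queries that depend on the input, $Z$ and the earlier answers. Server $n$ answers as a function of $S_n$, $Z'$ and the queries it has received. Its *transcript* is its sequence of queries and answers. We require the following.

**[Decodability]** The user always outputs an index in $\Theta$ that minimizes $\delta_i$, or correctly reports that $\Theta=\emptyset$.

**[User Privacy]** For every server, database and value of $Z'$, the distribution of the server's transcript does not depend on the user's input.

These are the requirements of [3], with the servers' knowledge of $Z'$ made explicit. The quantity of interest is

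$$[\text{Storage Overhead}]\qquad \frac{\sum_{n=1}^N\log|\mathcal S_n|}{Md\log(R+1)} .$$

Logarithms are to base 2, and $Z'$ is not counted as storage. A scheme *downloads at most $D$ bits* if, for each input and each value of $Z$, at most $2^D$ answer sequences can occur.

Fix $N,M,R$, and consider families of I-PCR schemes, one for each $d$, with $D=o(d)$. This says that the user downloads a vanishing fraction of the database. The schemes of [3] have $D=O(\log d)$. Let $\sigma_N(M,R)$ be the infimum, over these families, of the lower limit of the overhead as $d\to\infty$. Define $\sigma_N^+(M,R)$ in the same way for I-PCR+. Below, the constants in $O(\cdot)$ depend only on $N$.

**Theorem 1.** For $N\ge2$, $M\ge1$ and $R\ge2$,

$$\frac N{N-1}\le\sigma_N(M,R)\le\frac N{N-1}+O\Big(\frac1{\sqrt{\log R}}\Big).$$

**Theorem 2.** Let $N\ge3$, $M\ge2$, and

$$\kappa_N=1+\frac{3}{\min\{2N-3,\;N+57\}} .$$

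For all sufficiently large $R$,

$$\Big(1-\frac1M\Big)\kappa_N-O\Big(\frac1{\log\log R}\Big)\le\sigma_N^+(M,R)\le\min\Big\{2,\;1+\frac3{N-1}+O\Big(\frac1{\log R}\Big)\Big\}.$$

The lower bound holds even if the user is restricted to $w\in\{1,2\}^d$ and $|\mathcal I|\le1$.

Note that $\kappa_3=2$, and that $\kappa_N>N/(N-1)$ for every $N\ge3$. As $M,R\to\infty$, the two bounds in Theorem 2 meet for $N=3$, and differ by at most a constant times $1/N^2$ in general.

## III. Achievable Schemes

Both schemes have a single phase. Let $K=N-1$. Split the features into $K$ blocks of length $d_0=\lceil d/K\rceil$, padding with zeros.

### A. Coded I-PCR

*Storage.* Choose an integer $r\ge1$, and let $b=\lceil(R+1)^{1/r}\rceil$. For $y\in[0:R]$ with base-$b$ digits $y^{(1)},\dots,y^{(r)}$, put

$$\psi(y)=\Big(y^{(1)},\dots,y^{(r)},\ \sum_{j=1}^r (y^{(j)})^2\Big).$$

Let $v_{i,n}$ be the concatenation of $\psi(y_{i,k})$ over the features $k$ in block $n$. Server $n\le K$ stores block $n$ of every sample. Server $N$ stores the integer vectors $p_i=\sum_{n\le K}v_{i,n}$.

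Each digit sum takes at most $Kb$ values, and each sum of squares takes at most $Krb^2$ values. Since $b\le2(R+1)^{1/r}$, the overhead as $d\to\infty$ is at most

$$1+\frac{r\log(Kb)+\log(Krb^2)}{K\log(R+1)}\le\frac N{N-1}+\frac{2}{r(N-1)}+O\Big(\frac r{\log R}\Big).\tag{1}$$

*Queries.* Work in $\mathbb F_q$, where $q$ is the least prime above $d\max\{L_1R^2,rb^2\}$, with $L_1=1$ for I-PCR. Suppose the user wants to evaluate an affine function $h_0+\sum_{n\le K}\langle h_n,v_{i,n}\rangle$ for every $i$. The user picks a uniform vector $Z_1$ and a uniform scalar $Z_0$. Server $n\le K$ receives $h_n+Z_1$, server $1$ also receives $h_0+Z_0$, and server $N$ receives $(Z_1,Z_0)$. The servers compute

$$\langle h_n+Z_1,v_{i,n}\rangle+\mathbb 1[n=1](h_0+Z_0)\quad(n\le K),\qquad -\langle Z_1,p_i\rangle-Z_0\quad(n=N).$$

These shares add up to the desired value. Each server's query is uniform, so user privacy holds.

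The user does this twice, with independent masks. The first function is

$$e_i=\sum_{k\in\mathcal I}\sum_{j=1}^r\big(y_{i,k}^{(j)}-x_k^{(j)}\big)^2 .$$

It is affine in the $v_{i,n}$, lies in $[0:q-1]$, and vanishes exactly when $i\in\Theta$. The second function is $\|x\|^2-2\langle x,y_i\rangle$. Each server $n\le K$ adds the squared norm of its own block of $y_i$ to its second share. The servers now hold additive shares $e_{i,n}$ of $e_i$ and $\delta_{i,n}$ of $\delta_i$.

*Answers.* The servers share independent uniform elements $\rho_i\in\mathbb F_q\setminus\{0\}$ and $\rho_i'\in\mathbb F_q$. They also share pads $Z'_{i,n}\in\mathbb F_q^2$, uniform subject to $\sum_nZ'_{i,n}=0$. Server $n$ returns

$$A_n(i)=(\rho_ie_{i,n},\ \delta_{i,n}+\rho_i'e_{i,n})+Z'_{i,n}.$$

The answers are uniform subject to their sum. For $i\in\Theta$, the sum is $(0,\delta_i)$. Otherwise, it is uniform on $(\mathbb F_q\setminus\{0\})\times\mathbb F_q$. Thus the user can decode, and learns only $\Theta$ and the distances within $\Theta$.

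The download is $2NM$ symbols, and the upload is $2N(r+1)d_0+4$ symbols. Taking $r=\lceil\sqrt{\log R}\,\rceil$ in (1) proves the upper bound in Theorem 1.

### B. Incorporating User Actionability

With private weights, a server cannot compute $\sum_kw_ky_{i,k}^2$ on its own. We therefore take $r=1$, so that $\psi(y)=(y,y^2)$ and $\delta_i$ itself is affine in the $v_{i,n}$. By (1), the overhead is at most $1+3/(N-1)+O(1/\log R)$.

Alternatively, run this scheme on only two servers. Then $p_i$ is a function of $y_i$, and the overhead is $2$. This proves the upper bound in Theorem 2.

## IV. Converse

Fix a value of $Z'$ throughout this section. For a given input and a given value of $Z$, group the databases by the $N$ transcripts that they produce. There are at most $2^D$ groups, which we call *cells*. The user's output is constant on a cell. By induction on the phases, a database belongs to a cell exactly when each $S_n$ gives the recorded answers to the recorded queries. Hence a cell is defined by one separate condition on each $S_n$.

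### A. Immutable Features

We use the familiar observation that privacy makes any one server dispensable (cf. [5], [8]). For large $d$, at least $((R+1)^d-M)^M$ databases have distinct samples. Fix an input and a value of $Z$. Some cell contains at least a $2^{-D}$ fraction of these databases. Call this subset $\Omega$, and let $\tau_1,\dots,\tau_N$ be its transcripts.

Suppose that $\mathcal D,\mathcal D'\in\Omega$ have the same storage at all servers except server $n$. Consider the input $x=y_i$, $\mathcal I=[d]$. By privacy, some execution on $\mathcal D$ with this input has transcript $\tau_n$ at server $n$. The cell of this execution also contains $\mathcal D'$, and its output is $i$. Hence $y_i'=y_i$ for every $i$, and $\mathcal D'=\mathcal D$.

It follows that $\sum_{j\ne n}\log|\mathcal S_j|\ge\log|\Omega|\ge Md\log(R+1)-o(d)$. Summing over $n$ completes the proof of Theorem 1. ∎

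The rest of this section proves the lower bound in Theorem 2.

### B. Removing One Server

Set $B=\lfloor R/\log R\rfloor$, $g=\lceil4dB^2/R^2\rceil$, $d'=d-2g-M$ and $m=(M-1)d'$. To each array $z=(z_{i,k})\in[0:B-1]^m$ we associate a database with $y_M=0$. For $i<M$, the sample $y_i$ has:

- $d'$ *data* features, equal to $2z_{i,k}$;
- $M-1$ *selector* features, of which the $i$th is $0$ and the others are $2$;
- $2g$ *coarse* features, equal to $R$;
- one *fine* feature, equal to $1$.

Let the user make the $i$th selector immutable, and set $x$ to $0$ there and to $1$ on the other selectors. Then $\Theta=\{i,M\}$. On the data features, let $x_k\in\{0,1\}$ and $w_k\in\{1,2\}$. All other weights are $1$. Let $x_c\in[0:2gR]$ be the sum of $x$ over the coarse features, and let $x_f\in[0:R]$ be its fine feature. Then $\delta_i-\delta_M=4\Phi_i(x,w)-\lambda$, where

$$\Phi_i(x,w)=\sum_{k\le d'}w_k(z_{i,k}^2-x_kz_{i,k})\in[0:2B^2d],\qquad \lambda=2Rx_c-2gR^2+2x_f-1 .$$

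The user can give $\lambda$ any odd value between $-1$ and $8B^2d+1$. Two sessions, with $\lambda=4t\pm1$, therefore decide whether $\Phi_i(x,w)=t$.

Now let $\ell=\lceil\log(3B^2)\rceil$ and $q=2^\ell$, and define

$$\varphi(z)=(z_{i,k},\,z_{i,k}^2)_{i,k}\in\Gamma=\mathbb Z_q^{2m}.$$

**Lemma 1.** There are $c=O(M\log R\,(D+\log(dR)))$ and a set $\Omega\subseteq[0:B-1]^m$, with $|\Omega|\ge2^{-Nc}B^m$, that have the following property. For each $n$, and for at least half of the characters $\chi$ of $\Gamma$, every distribution on $\Omega$ gives mass at least $2^{-c}$ to a set

$$\{z\in\Omega:\ S_j(z)\in\mathcal A_j\text{ for all }j\ne n\}$$

on which $\chi\circ\varphi$ is constant.

*Proof.* For $G\subseteq[d']$,

$$\sum_{k\in G}z_{i,k}=\Phi_i(0,\mathbf 1)-\Phi_i(\mathbf 1_G,\mathbf 1),\qquad\sum_{k\in G}z_{i,k}^2=\Phi_i(0,\mathbf 1+\mathbf 1_G)-\Phi_i(0,\mathbf 1).$$

Expand the coefficients of $\chi$ in binary. This shows that $\chi(\varphi(z))$ is determined by $P=(M-1)(2\ell+1)$ values of the form $\Phi_i(x,w)$. A guess $t\in[0:2B^2d]^P$ for these values can be tested by a batch of $2P$ sessions with independent user randomness. Put $C=(2B^2d+1)^P2^{2PD}$ and $c=\log(4C)$.

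Fix $n$. Let $p(\tau|z)$ be the probability that server $n$ has transcript $\tau$ in a batch. By privacy, it depends on neither $\chi$ nor $t$. Let $W_\chi(\tau)$ be the expected number of cells of the batch in which server $n$ has transcript $\tau$, summed over all guesses $t$. Let $W=\mathbb E_\chi W_\chi$. Then

$$p(\tau|z)\le W(\tau),\qquad\sum_\tau W(\tau)\le C .$$

Call $\tau$ *good* for $z$ if $p(\tau|z)\ge W(\tau)/(2C)>0$. The other transcripts have total probability at most $1/2$, so the good ones have total $W$-weight at least $1/2$. By averaging, one transcript $\tau$ is good for at least a $1/(2C)$ fraction of any given set of arrays. Restrict to these arrays. On all of them, $S_n$ is consistent with $\tau$.

By Markov's inequality, at least half of the characters satisfy $W_\chi(\tau)\le2W(\tau)$. Fix such a character and a distribution $\mu$ on the remaining arrays. Consider the cells in which server $n$ has transcript $\tau$ and the guess is confirmed. Each $z$ has exactly one correct guess. Hence the expected total mass of these cells, summed over $t$, is

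$$\mathbb E_\mu\, p(\tau|z)\ge W(\tau)/(2C).$$

Their expected number is at most $2W(\tau)$, so one of them has mass at least $1/(4C)$. On this cell $\chi\circ\varphi$ is constant, and the condition on $S_n$ holds automatically.

The property just obtained passes to subsets. We may therefore make this restriction for $n=1,\dots,N$ in turn. ∎

### C. From Small Download to Additive Storage

The sets in Lemma 1 vary with the character. The next lemma produces one decomposition of $\varphi$ that serves all characters at once.

**Lemma 2.** Let $a,b$ be functions on a set $\Omega$ of size at most $2^h$. Let $\varphi$ map $\Omega$ to a finite abelian group, and let $c\ge1$. Suppose that, for at least half of the characters $\chi$, every distribution on $\Omega$ gives mass at least $2^{-c}$ to a rectangle $\{a\in\mathcal A,\ b\in\mathcal B\}$ on which $\chi\circ\varphi$ is constant. Then, for each $0<\varepsilon\le1/2$, there are functions $f,f'$ such that

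$$\varphi(z)=f(a(z))+f'(b(z))\tag{2}$$

holds on at least a $2^{-O(\varepsilon h+c/\varepsilon^2)}$ fraction of $\Omega$.

*Proof.* Regard $z$ as an edge from the left vertex $a(z)$ to the right vertex $b(z)$ of a bipartite multigraph. Write $\deg$ for degrees in this graph, and $\operatorname{vol}(V)=\sum_{v\in V}\deg v$. We prove the following claim.

*Claim.* If $E\subseteq\Omega$ and $|E|\ge|\Omega|/2$, then there are a nonempty set $V$ of endpoints of edges of $E$, and values of $f,f'$ on $V$, such that (2) holds for at least $2^{-O(\varepsilon h+c/\varepsilon^2)}\operatorname{vol}(V)$ edges of $E$ inside $V$.

Given the claim, start with $E=\Omega$, choose $V$, and delete all edges that meet $V$. Repeat until fewer than half of the edges remain. The chosen sets are disjoint and have total volume at least $|\Omega|/2$. Combining their assignments proves the lemma.

*Step 1: A distribution that mixes quickly.* Let $p=2/(1+\varepsilon)$. Over nonnegative $\alpha,\beta$ with $\sum\alpha^p=\sum\beta^p=1$, maximize

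$$\Lambda=\sum_{z\in E}\frac{\alpha(a(z))\,\beta(b(z))}{\sqrt{\deg a(z)\,\deg b(z)}} .$$

On each side, $\sqrt{\deg}$ has $\ell_p$ norm at most $2^{\varepsilon h/2}\sqrt{|\Omega|}$. Taking $\alpha,\beta$ proportional to it gives $\Lambda\ge2^{-\varepsilon h-1}$.

At a maximizer, let $\mu(z)$ be the $z$th summand divided by $\Lambda$. By the equality case of Hölder's inequality, the marginals of $\mu$ are $\mu(a)=\alpha(a)^p$ and $\mu(b)=\beta(b)^p$. Discard vertices of mass zero, and take $L^s$ norms with respect to these marginals. For nonnegative $F,G$, testing the maximum with $F\alpha$ and $G\beta$ gives

$$\mathbb E_\mu[F(a)G(b)]\le\|F\|_p\|G\|_p .$$

Let $\mathsf P$ be the averaging operator of the random walk with edge weights $\mu$, in either direction. The last inequality says that $\mathsf P$ is a contraction from $L^p$ to $L^{p'}$, where $p'=2/(1-\varepsilon)$. For $s\ge p$, Jensen's inequality gives $(\mathsf PF)^{s/p}\le\mathsf P(F^{s/p})$. Thus $\mathsf P$ is also a contraction from $L^s$ to $L^{sp'/p}$.

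Let $j=\lceil\varepsilon^{-2}\rceil$. Since $(p'/p)^j\ge1+2\varepsilon j\ge2/\varepsilon$, any $j$ steps form a contraction from $L^2$ to $L^{4/\varepsilon}$. By duality, they also form a contraction from $L^{(4/\varepsilon)'}$ to $L^2$.

Let $k_t(a_0,\cdot)$ be the density, with respect to the marginal, of the walk from $a_0$ after $t$ steps. Applying the two contractions to $\mathbb 1_{a_0}/\mu(a_0)$ gives

$$\|k_t(a_0,\cdot)\|_4\le\mu(a_0)^{-\varepsilon/4}\qquad(t\ge2j).\tag{3}$$

*Step 2: An assignment.* Define the matrix

$$A_\chi(a,b)=\sum_{z:\ a(z)=a,\ b(z)=b}\frac{\mu(z)\chi(\varphi(z))}{\sqrt{\mu(a)\mu(b)}} .$$

Testing against $\sqrt\mu\,\mathbb 1_{\mathcal A}$ and $\sqrt\mu\,\mathbb 1_{\mathcal B}$ shows that its operator norm is at least $2^{-c}$ for half of the characters. Therefore

$$\Xi:=\mathbb E_\chi\operatorname{Tr}(A_\chi A_\chi^*)^{2j+1}\ge2^{-1-(4j+2)c}.$$

The *signed sum* of a walk adds $\varphi(z)$ on steps to the right and subtracts it on steps to the left. By orthogonality of characters, $\Xi$ is the total weight of the closed walks of length $4j+2$ that start on the left and have signed sum zero. Here the weight of a walk is the product of its transition probabilities.

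Given a left vertex $a_0$, label the vertices independently as follows. The label $L(v)$ is the signed sum of a walk from $a_0$ conditioned to end at $v$. This walk has $2j$ steps if $v$ is on the left, and $2j+1$ steps otherwise. Unreachable vertices get label $0$. Let $\zeta(a_0,z)$ be the probability that $L(a(z))+\varphi(z)=L(b(z))$.

Split each closed walk into $2j$ steps, one edge $z$, and $2j+1$ steps. Reversing the last part gives

$$\Xi=\mathbb E\big[k_{2j}(a_0,a(z))\,k_{2j+1}(a_0,b(z))\,\zeta(a_0,z)\big],$$

where $z\sim\mu$, and $a_0$ is drawn independently from the left marginal. By Cauchy–Schwarz and (3),

$$\Xi^2\le\mathbb E[\zeta^2]\sum_{a_0}\mu(a_0)^{1-\varepsilon}\le2^{\varepsilon h}\,\mathbb E[\zeta].$$

Hence some labeling, with $f=-L$ and $f'=L$, satisfies (2) on a set $E^*\subseteq E$ with $\mu(E^*)\ge2^{-\varepsilon h}\Xi^2$.

*Step 3: A vertex set.* Put $F=\alpha^2/\deg$ on the left and $F=\beta^2/\deg$ on the right. Since $p<2$, we have $\sum_vF(v)\deg v\le2$. Also,

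$$\sum_{z\in E^*}\sqrt{F(a(z))F(b(z))}=\Lambda\mu(E^*)=:\nu .$$

The sum of $\max\{F(a(z)),F(b(z))\}$ over $E^*$ is at most $2$. By Cauchy–Schwarz, the corresponding sum of minima is at least $\nu^2/2$.

Let $V_t=\{v:F(v)>t\}$, and integrate over $t>0$. The number of edges of $E^*$ inside $V_t$ has integral at least $\nu^2/2$, while $\operatorname{vol}(V_t)$ has integral at most $2$. Some nonempty $V_t$ therefore contains at least $\nu^2\operatorname{vol}(V_t)/4$ edges of $E^*$. Since $\nu\ge2^{-O(\varepsilon h+c/\varepsilon^2)}$, the claim follows. ∎

A *cut* is a pair of disjoint sets $J,J'\subseteq[N]$ that omits at most one server. Write $S_J=(S_n)_{n\in J}$. Call $\Omega\subseteq[0:B-1]^m$ *additive* if, for every cut, there are $f,f'$ such that

$$\varphi=f(S_J)+f'(S_{J'})\quad\text{on }\Omega .$$

The sets in Lemma 1 are rectangles for every cut that covers $[N]\setminus\{n\}$. Apply Lemma 2 to each cut in turn, with $h=m\log B$ and $\varepsilon=(c/h)^{1/3}$. Since $D=o(d)$, we have $\varepsilon\to0$. We obtain an additive set of size $B^{m(1-o(1))}$.

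### D. The Storage of Additive Codes

**Proposition 1.** Let the modulus in $\varphi$ be any integer $q\ge3B^2$, and let $N\ge3$. If there is an additive set of size $B^{m(1-\Delta)}$, then

$$\sum_n\log|\mathcal S_n|\ge\Big(\kappa_N-O\Big(\Delta+\frac1{\log\log B}\Big)\Big)\,m\log B .$$

In this subsection, all entropies are divided by $m\log B$. For a set $T\subseteq[m]$ of coordinates, $|T|$ is its size divided by $m$. Put $\gamma=1/\sqrt{\log B}$ and $\eta=1/\log\log B$.

Let $Y$ have distribution $\mu$ on an additive set. Let $K_J$ be the set of coordinates $k$ for which $Y_k$ is a function of $S_J(Y)$, and let $U_J$ be its complement. Since $\varphi$ is injective, any $N-1$ servers determine $Y$.

**Lemma 3.** Let $\Psi(\mu)$ be either $H(Y)$ or, when $N=3$, the quantity $2H(Y)-\sum_nH(S_n)$. Let $\mu$ maximize

$$\Psi(\mu)+\gamma\sum_{J\subseteq[N]}|K_J|\tag{4}$$

over the distributions on an additive set. Then every cut satisfies

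$$H(S_J)+H(S_{J'})\ge H(Y)+H(Y_{U_{J'}}|S_J)+H(Y_{U_J}|S_{J'})-O(\eta).\tag{5}$$

*Proof.* The sets $K_J$ depend only on the support of $\mu$, and can only grow when it shrinks. Thus (4) is upper semicontinuous, and a maximizer exists.

Fix $J$. Let $W_k$ indicate that $Y_k$ equals a chosen most likely value of $Y_k$ given $S_J$. Conditioning on $W=(W_k)_k$ lowers $\Psi$ by at most $2H(W)\le2\gamma^2$ on average. It also adds to $K_J$ every $k$ with $W_k=1$. Maximality gives

$$\frac1m\sum_{k\in U_J}\Pr[W_k=1]\le2\gamma .\tag{6}$$

If $Y$ is resampled given $S_J$, then its $k$th coordinate stays the same with probability at most $\Pr[W_k=1]$.

Now fix a cut, and put $a=S_J$, $b=S_{J'}$ and $T=U_J\cap U_{J'}$. Draw $Y^{(1)}\sim\mu$. Resample it given $b$ to get $Y^{(2)}$, and resample that given $a$ to get $Y^{(3)}$. Additivity gives

$$\varphi(Y^{(1)})-\varphi(Y^{(2)})+\varphi(Y^{(3)})=f(a(Y^{(1)}))+f'(b(Y^{(3)})).$$

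Consider one coordinate, with values $z_1,z_2,z_3$. Since $q\ge3B^2$, the pair $a(Y^{(1)}),b(Y^{(3)})$ determines the integers $s=z_1-z_2+z_3$ and $t=z_1^2-z_2^2+z_3^2$. Moreover,

$$s^2-t=2(z_1-z_2)(z_3-z_2).$$

The two differences and $s$ determine the triple. A nonzero integer of absolute value at most $B^2$ has $B^{O(\eta)}$ divisors [15, Theorem 317]. Hence there are $B^{O(\eta)}$ possible triples with $z_1\ne z_2$ and $z_3\ne z_2$.

By (6), the coordinates of $T$ that violate this condition have expected normalized size at most $4\gamma$. Describe their positions and values explicitly, and use the divisor bound on the others. This gives

$$H\big(Y_T^{(1)},Y_T^{(2)}\,\big|\,a(Y^{(1)}),b(Y^{(3)})\big)\le\gamma^2+12\gamma+O(\eta)=O(\eta).$$

By the chain rule and the Markov property,

$$\begin{aligned}H(a)+H(b)+O(\eta)&\ge H\big(a(Y^{(1)}),Y_T^{(1)},Y_T^{(2)},b(Y^{(3)})\big)\\&\ge H(a)+H(Y_T|a)+H(Y_T^{(2)}|Y^{(1)})+H\big(b(Y^{(3)})|Y^{(1)},Y^{(2)}\big)\\&=H(a)+H(Y_T|a)+H(Y_T|b)+H(b|a).\end{aligned}$$

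Finally, $H(a,b)=H(Y)$, $H(Y_T|a)=H(Y_{U_{J'}}|a)$ and $H(Y_T|b)=H(Y_{U_J}|b)$. ∎

**Lemma 4.** If $N=3$, then every distribution on an additive set satisfies

$$H(S_1)+H(S_2)+H(S_3)\ge2H(Y)-O(\eta).$$

*Proof.* Take $\Psi=2H(Y)-\sum_nH(S_n)$. The second term of (4) is at most $8\gamma$, so it suffices to treat a maximizer.

Suppose that two servers each determine a nonconstant coordinate $Y_k$. Conditioning on $Y_k$ changes $\Psi$ on average by $\sum_nI(Y_k;S_n)-2H(Y_k)\ge0$. It also enlarges $K_\emptyset$, contradicting maximality. Hence the sets $V_n=K_{\{n\}}\setminus K_\emptyset$ are disjoint. Writing $U_n=U_{\{n\}}$, the chain rule gives

$$\sum_nH(Y|Y_{U_n})=\sum_nH(Y_{V_n}|Y_{V_n^c})\le H(Y).\tag{7}$$

For $n\ne j$, put $u_{nj}=H(Y|S_n,Y_{U_j})$. Let $n'$ be the third server. Since $(S_n,S_{n'})$ determines $Y$,

$$u_{nj}+u_{n'j}=2H(Y|Y_{U_j})-H(S_n|Y_{U_j})-H(S_{n'}|Y_{U_j})\le H(Y|Y_{U_j}).$$

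By (7), the six numbers $u_{nj}$ add up to at most $H(Y)$.

Since $H(Y_{U_j}|S_n)=H(Y)-H(S_n)-u_{nj}$, inequality (5) for the cut $(\{n\},\{j\})$ reads

$$2H(S_n)+2H(S_j)\ge3H(Y)-u_{nj}-u_{jn}-O(\eta).$$

Summing over the three pairs gives $4\sum_nH(S_n)\ge8H(Y)-O(\eta)$. ∎

*Proof of Proposition 1.* Write $s_n=H(S_n)$, $s(J)=\sum_{n\in J}s_n$ and $s([N])=1+\rho$. The signs $\lesssim$ and $\gtrsim$ hide an additive error $O(\Delta+\eta)$. We prove two bounds on $\rho$, each for a suitable distribution.

*The bound $3/(2N-3)$.* Take $Y$ uniform on the additive set, and let $J$ consist of three servers with the largest $s_n$. Fixing $S_{J^c}$ leaves a set that is additive for these three servers. Lemma 4 gives $H(Y|S_{J^c})\lesssim s(J)/2$. Hence

$$1\lesssim s(J^c)+\frac{s(J)}2\le(1+\rho)\Big(1-\frac3{2N}\Big),$$

so $\rho\gtrsim3/(2N-3)$.

*The bound $3/(N+57)$.* Take the maximizer of (4) with $\Psi=H(Y)$. Then $H(Y)\gtrsim1$, and so $|T|\lesssim H(Y_T)\le|T|$ for every $T$.

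For any $J$, inequality (5) for the cut $(J,J^c)$ gives $H(Y_{U_J}|S_{J^c})\lesssim\rho$. Therefore $|U_J\cup K_{J^c}|\lesssim s(J^c)+\rho$. The complement $G_J=K_J\setminus K_{J^c}$ thus satisfies

$$|G_J|\gtrsim s(J)-2\rho .\tag{8}$$

Define the monotone Boolean function $F_k(J)=\mathbb 1[k\in K_J]$. Let $X,X'$ be independent uniform subsets of $[N]$, and put

$$\varepsilon_k=\Pr\big[F_k(X)\oplus F_k(X')\ne F_k(X\triangle X')\big].$$

The sets $X,X'$ split $[N]$ into four parts $J_1,\dots,J_4$. The sets $G_{J_i}$ are disjoint, and by (8) their total size is $\gtrsim1-7\rho$. If $k\in G_{J_i}$, then a union of parts determines $Y_k$ exactly when it includes the part $J_i$. In that case $F_k(X)\oplus F_k(X')=F_k(X\triangle X')$. Hence $\frac1m\sum_k\varepsilon_k\lesssim7\rho$.

We now use the linearity test of [16], in the form proved in [17]: a Boolean function that fails this test with probability $\varepsilon_k$ differs from some $\mathbb F_2$-linear function on at most an $\varepsilon_k$ fraction of its inputs.

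Let $Q_X$ consist of those $k\in K_X$ that lie in $K_{X\setminus\{n\}}$ for every $n\in X$. If the linear function close to $F_k$ is zero, then $\Pr[k\in Q_X]\le\varepsilon_k$. Otherwise, it depends on some server $n$. If $k\in Q_X$, then $F_k(X)=F_k(X\triangle\{n\})=1$, so one of these two inputs is a point of disagreement. In both cases $\Pr[k\in Q_X]\le2\varepsilon_k$. Therefore

$$\mathbb E|Q_X|\lesssim14\rho .\tag{9}$$

For each $n$, average (5) over the cuts $(X^c,X\setminus\{n\})$ with $n\in X$. The two conditional entropies have the same average, by symmetry. Summing over $n$ gives

$$(N-1)(1+\rho)\gtrsim N+4\,\mathbb E\sum_{n\in X}H\big(Y_{U_{X\setminus\{n\}}}\,\big|\,S_{X^c}\big).$$

If $X\ne\emptyset$, the sets $U_{X\setminus\{n\}}$ cover the complement of $Q_X$. The inner sum is then at least $H(Y|S_{X^c})-|Q_X|$. This bound also holds for $X=\emptyset$, where $H(Y|S_{X^c})=0$.

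Finally, $\mathbb E\,H(Y|S_{X^c})\gtrsim1-(1+\rho)/2$. Together with (9), this gives

$$(N-1)\rho-1\gtrsim2-2\rho-56\rho ,$$

so $\rho\gtrsim3/(N+57)$. ∎

*Proof of the lower bound in Theorem 2.* Apply Proposition 1 to the additive set from Section IV-C, for which $\Delta=o(1)$. Our choice of parameters gives

$$\lim_{d\to\infty}\frac{m\log B}{Md\log(R+1)}=\Big(1-\frac1M\Big)\Big(1-O\Big(\frac{\log\log R}{\log R}\Big)\Big),$$

and the bound follows. ∎

**Remark 1.** For decoders like the single-phase decoder of [3], the converse also covers $M\gg d$. Suppose that a single-phase scheme, when $\mathcal I=\emptyset$, recovers every $\delta_i$ modulo a prime $q>R^2$ as a sum of functions of the individual answers. These functions may depend on the input and on $Z$.

Take $B=\lfloor R/2\rfloor$, fix an input and a value of $Z$, and keep the largest cell within $[0:B-1]^{Md}$. By privacy, every other input can be run with the same query to server $n$. On this cell, each $\delta_i$ is therefore a sum of functions of the other servers' storage. Changing one weight or one entry of $x$ isolates $y_{i,k}^2$ and $y_{i,k}$, so the cell is additive. Proposition 1 then gives, for all $M$ and $d$, an overhead of at least

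$$\kappa_N-O\Big(\frac1{\log\log R}+\frac{D}{Md\log R}\Big).$$

## V. Comparison With the Replicated Schemes

### A. Communication Cost and Database Leakage

With three servers, coded I-PCR downloads $6M$ symbols, as does the two-phase scheme of [3]. It reveals the same information as that scheme does when both phases are run, but it needs only one phase. Its upload is about $3(r+1)d$ symbols, compared with $9d+3M$. Thus the parameter $r$ trades upload for storage, and the choice made in Theorem 1 uploads $O(d\sqrt{\log R})$ symbols.

### B. Storage Overhead

The schemes of [3], [4] with immutable features have overhead $3$ or $4$. Table I lists the limits given by Theorems 1 and 2 as $M,R\to\infty$. It also lists the overheads achieved in Section III for 32-bit features as $d\to\infty$, with $r=4$ for I-PCR.

**Table I. Storage overhead.**

| $N$ | I-PCR, limit | I-PCR, 32 bits | I-PCR+, limit | I-PCR+, 32 bits |
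|---|---|---|---|---|
| 3 | $3/2$ | 1.860 | $2$ | 2 |
| 5 | $5/4$ | 1.469 | between $10/7$ and $7/4$ | 1.782 |
| 9 | $9/8$ | 1.254 | between $6/5$ and $11/8$ | 1.399 |
| large | $1+\frac1N+O(N^{-2})$ | | $1+\frac3N+O(N^{-2})$ | |

The lower bound for I-PCR+ is asymptotic in $R$, and we do not claim that the 32-bit entries are optimal. Two questions remain open. The first is the exact limit for I-PCR+ at each fixed $N\ge4$. The second is whether the converse for arbitrary decoders extends to downloads of $o(Md)$ bits when $M$ grows with $d$.
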